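# Social System Inference under Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Hovakimyan, Abdelzaher and Theodorou infer a social system with confirmation and novelty bias from a schedule of source opinions that is fixed in advance. This paper studies the limits of such schedules and the gain from revising them. The goal is to predict, within $\phi$, the noise-free response of $n$ individuals to every sequence of source opinions. The dynamics contract at rate $1-\chi$, the noises are bounded, i.i.d. and isotropic with known means and variances, and the source plans its opinions in $r$ rounds. For $\phi\le\chi$, $r\le\frac1{40}\log_2(1/\phi)$ and $n$ above a polynomial in $1/\phi$, we prove that the minimax number of observations is

$$\exp\Theta\Big(\min\Big\{\frac{\log^2(1/\phi)}{\chi r},\ \log\frac1{\sigma_{\rm p}}\Big\}\Big)$$

up to factors polynomial in $n/\phi$, where $\sigma_{\rm p}^2$ is the process-noise variance. For $\sigma_{\rm p}=0$, $\chi=1/n$ and a small constant $\phi$, every schedule fixed in advance needs $e^{\Omega(n)}$ observations. With enough rounds, a number polynomial in $n/(\phi\chi)$ suffices at every noise level, without any excitation condition. Unless NP $=$ RP, however, no source can compute adequate opinions for all systems in polynomial time.

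## I. Introduction

An information source that wants to influence a social network must first learn how the network responds. Mao and Akyol [2] studied this task for a Friedkin–Johnsen model with confirmation bias, assuming exact observations and a rank condition. Mao, Hovakimyan, Abdelzaher and Theodorou [1] added novelty bias, process noise and observation noise. Their source expresses $-1$ and then $+1$, which makes the dynamics affine. Its two dwell times are computed beforehand, and the sufficient values in [1, Corollary 1] stay bounded as the process noise vanishes. One might hope to extend such a guarantee to all systems of the model by using more switches, intermediate opinions, randomization or a better estimator. We show that no combination of these achieves this.

For linear systems, observation noise biases least squares, and Zhang et al. [3] give finite-sample corrections for sufficiently excited systems. Dalle and De Castro [4] prove a minimax lower bound that grows as the process noise shrinks. Tsiamis and Pappas [5] show that the parameters of weakly excited linear systems can be exponentially hard to learn. These lower bounds concern parameters. We instead ask for the response to the source, so that parameters which never affect it cause no difficulty.

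For nonlinear systems, Mania, Jordan and Recht [6] give a piecewise affine example in which random inputs are exponentially slow, although a constant input succeeds. Their active method assumes known features, exact states, controllability and an initial data set. Musavi et al. [7] show that random exploration suffices for analytic features and can fail otherwise. Our lower bound covers every input design with a given number of revisions. Our upper bounds use noisy states and none of these structural conditions. We know of no earlier matching bounds on rounds and observations for opinion dynamics.

We obtain four results under the noise model of Section II.

- Novelty bias lets an acyclic network act as a chain of combination locks. This gives exponential lower bounds for sources with few rounds when the process noise is sufficiently weak.
- In any list of experiments, at most $8n$ have an outcome that probing the others fails to predict. This gives an $r$-round inference procedure for weak process noise.
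- Together with a one-round procedure for stronger noise, these bounds give the order of the optimal exponent in the range stated in the abstract.
- Choosing adequate opinions for all systems is NP-hard under randomized reductions, even without noise.

Several tools are borrowed. Combination locks go back to Moore [8], and the round-by-round argument follows lower bounds for parallel optimization [9]. Our procedure is a batched form of disagreement-based sampling [10]. Its analysis uses the idea of the star number [11] and the symmetry argument of Kane et al. [12], which was batched in [13]. Hardness of steering piecewise linear systems is classical [14]. The new steps are the realization of locks in the model of [1] and the bound $8n$.

Section II fixes the model. Sections III and IV treat observations and computation, respectively, and Section V concludes. The proofs are in the appendices.

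## II. Preliminaries

### A. Notation

For vectors and matrices, $\|\cdot\|$ denotes the largest absolute entry. We write $t_+=\max\{t,0\}$ and $\operatorname{sgn}0=0$. The letters $c,C$ denote positive universal constants, which may change between occurrences. A *word* is a finite sequence of numbers in $[-1,1]$. Throughout, $\chi,\phi\in(0,\frac12]$, $\delta\in(0,\frac13]$, and

$$\rho=1-\chi,\qquad \mathbb X=[-1+\tfrac\chi2,\,1-\tfrac\chi2]^n,\qquad \mathbb H=\pm\{1,\ 1-\tfrac\chi4,\ 1-\tfrac\chi2\}.$$

### B. Social Network Model

We take the model of [1] with one source, whose opinion is $h(k)\in[-1,1]$, and a common known value $\chi_i=\chi$. Eliminating the resistance parameter gives

$$x(k+1)=f^\theta(x(k),h(k))+\mathfrak p(k),\qquad y(k)=x(k)+\mathfrak o(k),\tag{1}$$

$$f_i^\theta(x,h)=(\rho-d_i)s_i+d_i\bar x_i+(h-s_i)\big[\epsilon_i(2-|x_i-h|)+\eta_i|\bar x_i-h|\big].\tag{2}$$

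Here $\theta=(W,s,\epsilon,\eta)$ consists of the influence weights $w_{ij}\ge0$, the subconscious biases $s_i\in[-1,1]$, and the confirmation and novelty parameters $\epsilon_i,\eta_i\ge0$. Further, $d_i=\sum_jw_{ij}$, and $\bar x_i=d_i^{-1}\sum_jw_{ij}x_j$ is the neighbor average. If $d_i=0$, we set $\eta_i=\bar x_i=0$.

Let $\Theta$ be the set of systems with $d_i+2\epsilon_i+2\eta_i\le\rho$ for all $i$. This condition keeps the resistance parameter nonnegative. For $\theta\in\Theta$ and $x,x'\in[-1,1]^n$, equation (2) gives

$$\|f^\theta(x,h)\|\le\rho,\qquad \|f^\theta(x,h)-f^\theta(x',h')\|\le\rho\|x-x'\|+2|h-h'|.\tag{3}$$

**Assumption 1.** The sequences $\mathfrak p(k)$ and $\mathfrak o(k)$ are independent, and each is i.i.d. with entries in $[-\chi/2,\chi/2]$. They have mean zero and known covariances $\sigma_{\rm p}^2\mathbf I$ and $\sigma_{\rm o}^2\mathbf I$. Their laws and the initial state $x(0)\in\mathbb X$ are otherwise unknown.

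It follows that $x(k)\in\mathbb X$ and $y(k)\in[-1,1]^n$ at all times.

### C. Inference Objective

The *rest state* is the unique fixed point of $f^\theta(\cdot,-1)$. Let $F_\theta(\mathbf w)$ be the state reached from rest, without noise, when the source expresses the word $\mathbf w$. We measure error by

$$\Delta(\theta,\theta')=\sup_{\mathbf w}\|F_\theta(\mathbf w)-F_{\theta'}(\mathbf w)\|.$$

The inferred model in [1] is intended for planning later information spread, and $\Delta$ is the error relevant to that use. It also excludes a trivial obstruction. If two individuals always agree, nobody can tell which of them a third follows, but the answer does not affect $\Delta$.

### D. Problem Formulation

An *$r$-round scheme of length $T$* expresses at most $r$ words, of total length at most $T$, along one trajectory of (1). It chooses each word using private randomness and the observations made before that word begins. It then outputs $\hat\theta\in\Theta$. The schedule of [1] has one round.

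A scheme is *$(\phi,\delta)$-PAC* if $\mathbf P[\Delta(\hat\theta,\theta)\le\phi]\ge1-\delta$ for every $\theta\in\Theta$ and all initial states and noise laws allowed by Assumption 1. Let $T_r^*=T_r^*(n,\chi,\phi,\sigma_{\rm p})$ be the least $T$ such that, for each $\sigma_{\rm o}$, there is a $(\phi,\frac13)$-PAC $r$-round scheme of length $T$.

**Problem 1.** Determine the growth of $T_r^*$.

**Problem 2.** Decide whether the opinions of a PAC scheme can be computed in polynomial time.

## III. Problem 1: Sample Complexity

### A. Lower Bound

The following theorem is proved in Appendix C.

**Theorem 1.** Let $m,q,r$ be positive integers with

$$n\ge3+2^{q+3}+34mqr,\qquad \log_2(1/\phi)>2q+13r+4\chi mr+6.\tag{4}$$

Then, with $1/0=\infty$,

$$T_r^*\ge\min\Big\{\frac{e^{mq/8}}{24r},\ \frac{\chi^4}{1500\,n\sigma_{\rm p}^2}\Big\}.$$

The bound already holds for acyclic systems with $\epsilon_i=0$ and $|s_i|=1$ for all $i$.

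The hard system has $r$ stages. A stage responds only when the source's recent opinions encode a string correlated with its key of $mq$ bits. Each key after the first has no effect on anyone's opinion until the preceding stage responds.

**Remark 1.** The hard systems satisfy the condition $s_i\ne0$ behind the inference procedure of [1]. The proof ends with two systems that differ in one unbiased individual, whose weight vectors are at Euclidean distance $\rho/\sqrt2>1/3$. The same bound therefore applies to estimating $W$, or either extremal system matrix of [1], within $1/6$ in spectral norm. We do not impose the further technical hypotheses of [1]. The theorem shows that dwell times bounded as $\sigma_{\rm p}\to0$ cannot follow from the noise model alone.

### B. Weak Process Noise

Let $L=\lceil\chi^{-1}\ln(16/\phi)\rceil$. Divide $[-1,1]$ into $\lceil16/(\chi\phi)\rceil$ equal intervals, and let $\mathbb W$ be the set of words of length $L$ over their midpoints. Put

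$$\xi=2^{-16}\phi\chi^3/\sqrt n.$$

The *probes* of $\mathbf w\in\mathbb W$ are its prefixes, including the empty word and $\mathbf w$ itself, together with its proper prefixes followed by one opinion from $\mathbb H$. There are at most $8L$ probes.

Fix the true system $\theta$. A word $\mathbf w$ is *undetermined* by a list of words if some $\theta'\in\Theta$ satisfies

$$\|F_{\theta'}(\mathbf w)-F_\theta(\mathbf w)\|>\phi/4,\qquad \|F_{\theta'}(\mathbf v)-F_\theta(\mathbf v)\|\le2\xi\ \text{ for every probe $\mathbf v$ of the list}.$$

The main structural fact is proved in Appendix D.

**Proposition 1.** In any finite list of words from $\mathbb W$, at most $8n$ entries are undetermined by the other entries.

This suggests Algorithm 1, with

$$N=\big\lfloor8n(2|\mathbb W|/\delta)^{1/r}\big\rfloor,\quad L_0=\big\lceil\chi^{-1}\ln(8/\xi)\big\rceil,\quad R=\big\lceil8\xi^{-2}\ln(32nrNL/\delta)\big\rceil.$$

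> **Algorithm 1: Inference in $r$ rounds.** Set $\mathbb U=\mathbb W$. Repeat the following at most $r$ times, stopping if $\mathbb U$ is empty.
>
> 1. Draw $N$ words independently and uniformly from $\mathbb U$.
> 2. For every probe $\mathbf v$ of these words, run $R$ trials. In each trial, express $-1$ for $L_0$ steps, express $\mathbf v$, and record the last observation. Average the $R$ records.
> 3. Let $\Theta'$ consist of the systems in $\Theta$ whose responses are within $\xi$ of all averages obtained so far.
> 4. Keep in $\mathbb U$ only the words on which two members of $\Theta'$ differ by more than $\phi/2$.
>
> Output a member of $\Theta'$, or any system if $\Theta'$ is empty.

Its guarantee is proved in Appendix E.

**Theorem 2.** Under Assumption 1, if $\sigma_{\rm p}\le2^{-18}\phi\chi^4/n$, Algorithm 1 is $(\phi,\delta)$-PAC. Its length is at most

$$\frac{Crn^2}{\phi^2\chi^8}\,\ln^3\!\Big(\frac{rn}{\phi\chi\delta}\Big)\,\exp\Big\{\frac Cr\Big(\frac1\chi\ln\frac1\phi\,\ln\frac1{\phi\chi}+\ln\frac1\delta\Big)\Big\}.$$

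### C. Strong Process Noise

Larger process noise explores the state space by itself. We then use bias compensation, as in [3], at six opinions. The proof is in Appendix F.

**Proposition 2.** Under Assumption 1 with $\sigma_{\rm p}>0$, there is a one-round $(\phi,\delta)$-PAC scheme that holds each opinion of $\mathbb H$ in turn and has length at most

$$Cn^2\phi^{-2}\chi^{-6}\sigma_{\rm p}^{-4}\ln(n/\delta).$$

### D. Optimal Number of Observations

The three bounds are combined in Appendix G.

**Corollary 1.** Let $\ell=\log_2(1/\phi)$.

1. Suppose that $\phi\le\chi$, $1\le r\le\ell/40$ and $n\ge9\phi^{-1/8}+\ell^2/\chi$. Put $\mathcal H=\min\{\ell^2/(\chi r),\ \ln(1/\sigma_{\rm p})\}$. Then
$$c\mathcal H-C\ln(n/\phi)\le\ln T_r^*\le C\mathcal H+C\ln(n/\phi).$$
2. If $\sigma_{\rm p}=0$, $\chi=1/n$, $\phi=2^{-13r-9}$ and $n\ge19+34r$, then
$$T_r^*\ge\frac1{24r}\exp\Big(\frac18\Big\lfloor\frac{n-19}{34r}\Big\rfloor\Big).$$
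3. If $r\ge\chi^{-1}\ln^2(1/(\phi\chi))$, then $T_r^*\le(n/(\phi\chi))^C$ for every $\sigma_{\rm p}\in[0,\chi/2]$.

**Remark 2.** Take $r=1$ and $\sigma_{\rm p}=0$ in part 1. Then $\mathcal H$ has the order of $\ln|\mathbb W|$, the exponent for tabulating the response of an arbitrary system satisfying (3). Without feedback, knowing the form (2) improves that exponent by at most a constant factor.

**Remark 3.** Fix $\chi$, and let $\sigma_{\rm p}=0$ and $\phi=1/n$. One round needs $n^{\Theta(\log n)}$ observations. By part 1 and Theorem 2, $\Theta(\log n)$ rounds are necessary and sufficient for a polynomial number of observations.

## IV. Problem 2: Computation of Source Opinions

Algorithm 1 searches over exponentially many words. The next theorem, proved in Appendix H, shows that a polynomial-time replacement is unlikely.

**Theorem 3.** Let $\sigma_{\rm p}=\sigma_{\rm o}=0$. Suppose that one randomized algorithm, given $n$ and rational $\chi,\phi$, computes the opinions of a $(\phi,\frac13)$-PAC scheme as rational numbers, in total time polynomial in $n/(\phi\chi)$ and the bit lengths of $\chi,\phi$. Then NP $=$ RP. This holds for any number of rounds, even if the final computation of $\hat\theta$ is unrestricted.

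## V. Conclusion

When process noise is sufficiently weak, no schedule fixed in advance learns all systems with confirmation and novelty bias from polynomially many observations. In the range of Corollary 1, using $r$ rounds divides the noise-free exponent by order $r$. Enough rounds make the number of observations polynomial, but choosing the opinions remains hard.

These are worst-case results, and the constants are not optimized. The upper bounds use known noise means and variances, whereas [1] removes an unknown observation mean by differencing. We leave that extension open, as well as the optimal exponent when $\chi$ is small and $r$ is much larger than $\log(1/\phi)$.

## Appendix A: Building Blocks

In this appendix there is no process noise, all $\epsilon_i$ are zero, and the system starts at rest. We extend the rest state, with $h=-1$, to negative times.

A *rail* is a fixed convex combination of individuals' opinions. Any rail can serve as the neighbor average of a new individual. A *pair* $a=(a^+,a^-)$ of rails has *signal* $\tilde a=(a^+-a^-)/2$ and *center* $a^\circ=(a^++a^-)/2$.

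**Constants.** Two individuals with $d_i=0$ and $s_i=\pm1$ hold the opinions $\pm\rho$. Hence every constant in $[-\frac12,\frac12]$ is a rail.

**Linear combinations.** For $\sum_j|\lambda_j|\le1$, define the pair $\sum_j\lambda_ja_j$ by the rails $\sum_j|\lambda_j|a_j^{\pm\operatorname{sgn}\lambda_j}$, placing any remaining weight on the constant $0$. Its signal is $\sum_j\lambda_j\tilde a_j$, and its center is $\sum_j|\lambda_j|a_j^\circ$. No individual is added. Reversing the sign of $\lambda_j$ changes neither rail's value at a time when $\tilde a_j=0$.

**Delay.** A *listener* has $d_i=\rho$, $\eta_i=0$ and $s_i=1$. Listeners of $a^+$ and $a^-$ form a pair $\mathsf Sa$, whose signal at time $k+1$ is $\rho\tilde a(k)$.

**Lemma 1 (Conjunction).** Given pairs $a,b$, eight new individuals produce a pair $a\wedge b$ whose signal at the next time is

$$\frac\rho8\operatorname{sgn}(\tilde a\tilde b)\,\min\Big\{|\tilde a|,\ |\tilde b|,\ \Big(\frac{|\tilde a|+|\tilde b|}2-\Big|h-\frac{a^\circ+b^\circ}2\Big|\Big)_+\Big\}.\tag{5}$$

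*Proof.* For signs $\sigma,\tau$, add two individuals with neighbor average $v_{\sigma\tau}=(a^\sigma+b^\tau)/2$, with $d_i=\rho/2$ and $\eta_i=\rho/4$, and with $s_i=-1$ and $s_i=+1$, in that order. By (2), they form a pair $g_{\sigma\tau}$ with next signal $\rho(|v_{\sigma\tau}-h|/4-1/2)$.

Set $a\wedge b=\frac14\sum\sigma\tau\,g_{\sigma\tau}$ and $z=(a^\circ+b^\circ)/2-h$. Since $|z+t|+|z-t|=2\max\{|z|,|t|\}$, the next signal is

$$\frac\rho8\Big[\max\Big\{|z|,\frac{|\tilde a+\tilde b|}2\Big\}-\max\Big\{|z|,\frac{|\tilde a-\tilde b|}2\Big\}\Big],$$

which equals (5). ∎

The source *activates* the conjunction by expressing $h=(a^\circ+b^\circ)/2$. The minimum in (5) is then $\min\{|\tilde a|,|\tilde b|\}$. Note also that $a\wedge a$ has next signal $\frac\rho8(|\tilde a|-|h-a^\circ|)_+$.

**Digits.** Divide $[-\frac12,\frac12]$ into $2^q$ equal intervals, with midpoints $t_\nu$ indexed by $\nu\in\{\pm1\}^q$. Conjoin the constant pair with center $t_\nu$ and signal $2^{-q-1}$ with itself. The resulting pair $\Lambda_\nu$ has next signal $\frac\rho8(2^{-q-1}-|h-t_\nu|)_+$. Put

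$$D_i=2^{-q}\sum_\nu\nu_i\Lambda_\nu\quad(1\le i\le q),\qquad \beta=\rho\,2^{-2q-4}.$$

This uses $2^{q+3}$ individuals. All $D_i$ have the same center. At most one $\Lambda_\nu$ has nonzero signal at any time, so $|\tilde D_i|\le\beta$. If $h(k)=t_\nu$, then $\tilde D_i(k+1)=\nu_i\beta$. At rest, all $\tilde D_i$ vanish.

## Appendix B: Auxiliary Lemmas

We use the Azuma–Hoeffding inequality in the following form. If $Z_1,\dots,Z_R$ are adapted to a filtration $(\mathcal F_j)$ and $|Z_j|\le b$, then

$$\mathbf P\Big[\Big|\frac1R\sum_j\big(Z_j-\mathbf E[Z_j\mid\mathcal F_{j-1}]\big)\Big|>t\Big]\le2e^{-Rt^2/(2b^2)}.\tag{6}$$

Fix a system $\theta$, an individual $i$ and a state $x\in\mathbb X$. Define the following polynomials in $h$:

$$P=(\rho-d_i)s_i+d_i\bar x_i+2\epsilon_i(h-s_i),\qquad B=\epsilon_i(x_i-h),$$

$$J=B+\eta_i(h-\bar x_i),\qquad Q=(h-s_i)J.$$

Then (2) reads

$$f_i^\theta(x,h)=P+(h-s_i)(|B-J|-|B|)=P+\Gamma(h-s_i;B,Q),\tag{7}$$

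where $\Gamma(t;B,Q)=\operatorname{sgn}(t)(|tB-Q|-|tB|)$.

For fixed numbers $B,Q$, the function $\Gamma$ is nonincreasing on each of $t<0$ and $t>0$. Indeed, it equals $\pm|tB-Q|-t|B|$ there. The triangle inequality also gives, for $|t|\le2$,

$$|\Gamma(t;B,Q)|\le|Q|,\qquad |\Gamma(t;B,Q)-\Gamma(t;B',Q')|\le4|B-B'|+|Q-Q'|.\tag{8}$$

An opinion $h\in\mathbb H$ lies on one side of all coordinates of every $x\in\mathbb X$. For such $h$ we have $f_i^\theta(x,h)=P+\operatorname{sgn}(h)Q$, which is affine in $x\in\mathbb X$. Below, primes refer to a second system $\theta'$.

**Lemma 2.** Suppose that $|f_i^\theta(x,h)-f_i^{\theta'}(x,h)|\le\chi^2E/128$ for all $h\in\mathbb H$. Then $|P-P'|$, $|Q-Q'|$ and $|B-B'|$ are at most $E$ on $[-1,1]$.

*Proof.* Interpolate each quadratic $(P-P')\pm(Q-Q')$ at the three points of $\mathbb H$ with the corresponding sign. On $[-1,1]$, the moduli of the Lagrange basis polynomials sum to at most $(32+64+32)/\chi^2$. Both quadratics are therefore bounded by $E$, and so are $P-P'$ and $Q-Q'$. The slope of $P-P'$ gives $2|\epsilon_i-\epsilon_i'|\le E$, which bounds $B-B'$. ∎

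**Lemma 3.** If the hypothesis of Lemma 2 holds at every $x\in\mathbb X$, then $|f_i^\theta-f_i^{\theta'}|\le22E$ on $\mathbb X\times[-1,1]$.

*Proof.* Write $J=\mu h-z$, where $\mu=\eta_i-\epsilon_i$ and $z=\eta_i\bar x_i-\epsilon_ix_i$. Then $Q=\mu h^2-(z+s_i\mu)h+s_iz$.

A quadratic bounded by $E$ on $[-1,1]$ has linear and leading coefficients of modulus at most $E$ and $2E$, respectively. Hence $|\mu-\mu'|\le2E$. At $x=0$ we obtain $|s_i\mu-s_i'\mu'|\le E$, so $|z-z'|\le2E$ at every $x$. Thus $|J-J'|\le4E$. The identity

$$(s_i'-s_i)J=Q-Q'-(h-s_i')(J-J')$$

now gives $|s_i-s_i'||J|\le9E$. For $K=|B-J|-|B|$ we have $|K|\le|J|$ and $|K-K'|\le6E$. By (7), the total difference is at most $E+9E+12E$. ∎

## Appendix C: Proof of Theorem 1

*One stage.* A stage has an input pair $a$, a level $0<\lambda\le\beta$ and a key $\kappa\in\{\pm1\}^{m\times q}$. For $l\le m$ and $i\le q$, define

$$c_{l,i}=(\mathsf S^{2l-1}a)\wedge(\lambda\rho^{2l-1}\beta^{-1}D_i),\qquad u_l=\frac{l-1}l\,\mathsf S^2u_{l-1}+\frac1{lq}\sum_i\kappa_{l,i}c_{l,i}.$$

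The first term of $u_1$ is omitted. Put $u=u_m$ and $U=\lambda\rho^{2m}/8$. Then

$$\tilde u(k)=\frac1{mq}\sum_{l,i}\kappa_{l,i}Z_{l,i}(k),\qquad Z_{l,i}(k)=\rho^{2(m-l)}\,\tilde c_{l,i}\big(k-2(m-l)\big).\tag{9}$$

By (5), $|Z_{l,i}(k)|\le U$. For a given word, these numbers do not depend on $\kappa$.

Let $v_\pm$ be the average of $u$ and the pair whose rails both equal $\pm U/2$. The output of the stage is

$$a'=(v_+\wedge v_+)\wedge(v_-\wedge v_-).$$

Using one delay line for $a$, the stage adds $(4m-2)+8mq+4(m-1)+24\le34mq$ individuals. We say that it *fires* when $\tilde a'\ne0$. It has three properties.

(a) *A fixed word rarely fires it.* The two inner conjunctions have next signals

$$\frac\rho8\big(|\tilde u|/2-|h-u^\circ/2\mp U/4|\big)_+.$$

Both are positive only if $|\tilde u|>U/2$. Fix a word of length at most $T$ and everything upstream of the stage, and let $\kappa$ be uniform. By (6) and (9), the stage fires during that word with probability at most $2Te^{-mq/8}$.

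(b) *A silent input hides the key.* At rest, all $\tilde c_{l,i}$ vanish because the digit signals do. By (5), they remain zero as long as the input signal has been zero. During that time no opinion depends on $\kappa$, we have $\tilde u=0$, and the stage does not fire.

(c) *The key fires it.* Suppose that $\tilde a\ge\lambda$ at some time, which we call $0$. For $l=1,\dots,m$, express $t_{(\kappa_{l,1},\dots,\kappa_{l,q})}$ at time $2l-2$, and activate $c_{l,1},\dots,c_{l,q}$ at time $2l-1$. One opinion activates all of them, since the digits share a center. Then $\tilde c_{l,i}(2l)=\kappa_{l,i}\lambda\rho^{2l}/8$, so $\tilde u(2m)=U$.

Next express $u^\circ(2m)/2$, which gives both inner conjunctions the signal $\rho U/32$. Finally, activate the outer conjunction. This yields

$$\tilde a'(2m+2)=2^{-11}\rho^{2m+2}\lambda.$$

*The hard systems.* Connect $r$ stages in series, with keys $\kappa^1,\dots,\kappa^r$ and shared digits. The first input is a constant pair with signal $\beta$. The levels are $\lambda_1=\beta$ and $\lambda_{j+1}=2^{-11}\rho^{2m+2}\lambda_j$.

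A last listener follows one rail of the final output, selected by a sign $\kappa^{r+1}$. By (4), at most $n$ individuals have been used, and we add isolated individuals with $s_i=1$ to reach $n$. By (b), the rest state does not depend on $\kappa^1,\dots,\kappa^{r+1}$.

Applying (c) to the stages in turn shows that two systems differing only in $\kappa^{r+1}$ have $\Delta\ge2\rho\lambda_{r+1}$. Since $\rho\ge\frac12$ and $\rho\ge2^{-2\chi}$, condition (4) gives

$$\rho\lambda_{r+1}=2^{-2q-4-11r}\rho^{2+2r+2mr}\ge2^{-(2q+13r+4\chi mr+6)}>\phi.$$

Thus no output is within $\phi$ of both systems.

*Zero process noise.* Draw $\kappa^1,\dots,\kappa^{r+1}$ independently and uniformly. Fix the scheme's private randomness and the observation noise. Let *run $j$* be the experiment on the system in which $\kappa^j,\dots,\kappa^{r+1}$ are replaced by all ones.

For $j\le r$, let $\mathbf h^j$ be the word expressed during the first $j$ rounds of run $j$. Let $\mathfrak E_j$ be the event that stage $j$ of the true system fires under $\mathbf h^j$. The word $\mathbf h^j$ depends only on $\kappa^1,\dots,\kappa^{j-1}$, so (a) gives $\mathbf P[\mathfrak E_j]\le2Te^{-mq/8}$.

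We claim that, outside $\mathfrak E_1\cup\dots\cup\mathfrak E_{j-1}$, the true run and run $j$ have the same observations through round $j-1$. For $j=1$, this follows from the common rest state. If the claim holds for $j$, the true run expresses $\mathbf h^j$ in its first $j$ rounds. Outside $\mathfrak E_j$, stage $j$ does not fire in these rounds. By (b), applied to each later stage, the states then do not depend on $\kappa^{j+1},\dots,\kappa^{r+1}$. This proves the claim for $j+1$.

The output of run $r+1$ does not depend on $\kappa^{r+1}$. The average success probability is therefore at most

$$\tfrac12+2rTe^{-mq/8}.\tag{10}$$

*Positive process noise.* Let the entries of $\mathfrak p(k)$ be independent and uniform on $\{\pm\sigma_{\rm p}\}$. Let those of $\mathfrak o(k)$ be independent with density $\psi^2$, where

$$\psi(t)=\sqrt{2/\chi}\,\cos(\pi t/\chi)\,\mathbf 1_{\{|t|\le\chi/2\}}.$$

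Since $\int(\psi')^2=\pi^2/\chi^2$, we have $\int\psi(t)\psi(t-z)\,dt\ge1-\pi^2z^2/(2\chi^2)$.

Suppose that $T\le\chi^4/(1500n\sigma_{\rm p}^2)$, and pad the last round to make the length exactly $T$. Fix the system, the private randomness and the process noise. Compare this experiment with the one without process noise. Given the same past observations, they have used the same opinions, so their states differ by at most $\sigma_{\rm p}/\chi$ by (3).

Integrating the observations from last to first shows that the Hellinger affinity $A$ of the two laws is at least $1-\pi^2nT\sigma_{\rm p}^2/(2\chi^4)$. Their total variation distance is at most

$$\sqrt{2(1-A)}\le\pi/\sqrt{1500}<1/12.$$

This bound survives averaging over the fixed variables. Success probability $2/3$ therefore forces (10) to be at least $7/12$. Hence $T\ge e^{mq/8}/(24r)$. ∎

## Appendix D: Proof of Proposition 1

Let $\mathbf w_1,\dots,\mathbf w_D$ be the undetermined entries, with witnesses $\theta_1,\dots,\theta_D$. We may assume $D\ge2$. Put $E=\chi\phi/64$ and $e_j=f^{\theta_j}-f^\theta$.

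The empty word is a probe, so the rest states of $\theta_j$ and $\theta$ differ by at most $2\xi\le\phi/4$. If $\|e_j\|\le\chi\phi/4$ held at every step of the true noise-free trajectory of $\mathbf w_j$, then (3) would keep the response error at most $\phi/4$. Hence there are a state $x^j$ on that trajectory, its next opinion $h_j$ and an individual $i_j$ with

$$|e_{j,i_j}(x^j,h_j)|>16E.\tag{11}$$

For $l\ne j$, the prefix leading to $x^l$ and its extensions by $\mathbb H\cup\{h_l\}$ are probes. By (3),

$$\|e_j(x^l,h)\|\le4\xi\qquad(l\ne j,\ h\in\mathbb H\cup\{h_l\}).\tag{12}$$

Call $j$ *outer* if $\|e_j(x^j,h)\|>8\xi\sqrt n$ for some $h\in\mathbb H$, and *inner* otherwise.

*At most $4n$ indices are outer.* We use a standard rank bound for perturbed identity matrices [15]. For each outer $j$, choose $h\in\mathbb H$ and a coordinate $\alpha_j(x)$ of $e_j(x,h)$ with $|\alpha_j(x^j)|>8\xi\sqrt n$. Each $\alpha_j$ is affine on $\mathbb X$.

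If there are $D_1$ outer indices, the $D_1\times D_1$ matrix $M_{jl}=\alpha_j(x^l)/\alpha_j(x^j)$ has rank at most $n+1\le2n$. Its diagonal entries are $1$. By (12), its other entries have modulus at most $1/(2\sqrt n)$. Therefore

$$D_1^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{j,l}M_{jl}^2\le2n\Big(D_1+\frac{D_1^2}{4n}\Big),$$

and $D_1\le4n$.

*At most four inner indices share an individual.* Suppose that $1,\dots,5$ are inner and have the same $i_j=i$. Let $\sigma_j$ be the subconscious bias of $i$ in $\theta_j$. Let $B_l,Q_l$ be the polynomials of the true system for $i$ at $x^l$.

Since $8\xi\sqrt n=\chi^2E/128$, Lemma 2 applies to $\theta_j$ at $x^l$ for all $j,l\le5$, including $j=l$. The polynomial $Q$ of $\theta_j$ vanishes at $\sigma_j$, so

$$|Q_l(\sigma_j)|\le E\qquad(j,l\le5).\tag{13}$$

Define

$$g_l(\sigma)=\Gamma\big(h_l-\sigma;B_l(h_l),Q_l(h_l)\big)-\Gamma\big(h_l-s_i;B_l(h_l),Q_l(h_l)\big).$$

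By (7), (8) and Lemma 2, $|e_{j,i}(x^l,h_l)-g_l(\sigma_j)|\le6E$. Using (11), (12) and $4\xi\le E$, we obtain

$$|g_l(\sigma_l)|>10E,\qquad |g_l(\sigma_j)|\le7E\quad(j\ne l).\tag{14}$$

In particular, the $\sigma_j$ are distinct, and we relabel so that $\sigma_1<\dots<\sigma_5$. Also, (8) and (14) give $|Q_l(h_l)|>5E$.

For $l=2,4$, the function $g_l$ is not monotone on $[\sigma_{l-1},\sigma_{l+1}]$, by (14). It is monotone on each side of $h_l$, so $h_l$ lies in that interval.

Suppose that $\sigma_3-\sigma_1\le\sigma_5-\sigma_3$. On $[\sigma_1,\sigma_3]$, the Lagrange basis polynomials for the nodes $\sigma_1,\sigma_3,\sigma_5$ have moduli at most $1,2,1$. Since $Q_2$ has degree at most two, (13) gives $|Q_2(h_2)|\le4E$, a contradiction. The opposite case is symmetric, with $Q_4$ in place of $Q_2$.

Thus there are at most $4n$ inner indices, and $D\le8n$. ∎

## Appendix E: Proof of Theorem 2

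*Accuracy of the averages.* Condition on the history before a trial of a probe $\mathbf v$. We have $\mathbf E\|\mathfrak p(k)\|\le\sqrt n\,\sigma_{\rm p}$. By (3), the conditional mean of the record differs from $F_\theta(\mathbf v)$ by at most

$$2\rho^{L_0}+\sqrt n\,\sigma_{\rm p}/\chi\le\xi/4+\xi/4.$$

By (6), a coordinate of an average has error above $\xi$ with probability at most $2e^{-R\xi^2/8}$. There are at most $8nrNL$ such coordinates. Let $\mathfrak G_t$ be the event that all averages through round $t$ have error at most $\xi$. Then $\mathbf P[\mathfrak G_r]\ge1-\delta/2$.

*Progress in one round.* Let $\mathbb U_t$ be the set remaining after round $t$, taken to be empty after an early stop. On $\mathfrak G_t$, the true system belongs to $\Theta'$. Every word retained in step 4 is then undetermined by the $N$ words drawn in round $t$.

Condition on the history before that round, and imagine $N+1$ independent draws from $\mathbb U_{t-1}$. By symmetry and Proposition 1, the last is undetermined by the first $N$ with probability at most $8n/(N+1)$. Hence

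$$\mathbf E\big[|\mathbb U_t|\mathbf 1_{\mathfrak G_t}\big]\le\frac{8n}{N+1}\,\mathbf E\big[|\mathbb U_{t-1}|\mathbf 1_{\mathfrak G_{t-1}}\big].$$

The choice of $N$ gives $\mathbf E[|\mathbb U_r|\mathbf 1_{\mathfrak G_r}]\le\delta/2$. With probability at least $1-\delta$, therefore, $\mathfrak G_r$ holds and $\mathbb U_r$ is empty. Since $\Theta'$ only shrinks, $F_{\hat\theta}$ and $F_\theta$ then agree within $\phi/2$ on $\mathbb W$.

*Arbitrary words.* Pad a word on the left with $-1$ if necessary, retain its last $L$ opinions, and round them to obtain a word in $\mathbb W$. By (3), this changes the response of any system in $\Theta$ by at most

$$2\rho^L+\frac2\chi\cdot\frac{\chi\phi}{16}\le\frac\phi4.$$

Thus $\Delta(\hat\theta,\theta)\le\phi$.

*Length.* All opinions of an iteration are fixed after step 1, so the scheme has at most $r$ rounds. Its length is at most $8rNLR(L_0+L)$. Put $Z=(2|\mathbb W|/\delta)^{1/r}$ and $b=\ln(rn/(\phi\chi\delta))$. Then

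$$N\le8nZ,\qquad L,L_0\le Cb/\chi,\qquad R\le Cn\phi^{-2}\chi^{-6}bZ.$$

The stated bound follows from $\ln|\mathbb W|\le C\chi^{-1}\ln(1/\phi)\ln(1/(\phi\chi))$. ∎

## Appendix F: Proof of Proposition 2

Hold each $h\in\mathbb H$ for $\tau+1$ steps, with $\tau$ even, and number the states of that block $0,\dots,\tau+1$. On $\mathbb X$, write $f^\theta(x,h)=\Xi_\theta[1;x]$. Since $\|f^\theta\|\le\rho$ on this cube, every row of $\Xi_\theta$ has $\ell_1$ norm at most $1$.

Let $z_k=[1;y(k)]$, $\bar z_k=[1;f^\theta(x(k-1),h)]$ and $\mathbf I'=\operatorname{diag}(0,\mathbf I)$. With sums over $1\le k\le\tau$, define

$$G=\frac1\tau\sum z_kz_k^\top-\sigma_{\rm o}^2\mathbf I',\qquad Y=\frac1\tau\sum y(k+1)z_k^\top,\qquad G_0=\frac1\tau\sum\bar z_k\bar z_k^\top+\sigma_{\rm p}^2\mathbf I'.$$

Both $Y-\Xi_\theta G$ and $G-G_0$ are averages of matrices with entries bounded by $3$. By Assumption 1, the $k$th term of each has mean zero given the states and observations through time $k-1$. It is determined by time $k+1$.

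Put $\zeta=2^{-17}\sigma_{\rm p}^2\chi^3\phi/n$, and apply (6) separately to odd and even $k$. For some $\tau\le C\zeta^{-2}\ln(n/\delta)$, with probability at least $1-\delta$, all six blocks satisfy

$$\|Y-\Xi_\theta G\|\le\zeta,\qquad\|G-G_0\|\le\zeta.$$

Output any $\hat\theta\in\Theta$ that satisfies the first inequality in all six blocks. On this event, such a system exists.

Let $v^\top$ be a row of $\Xi_{\hat\theta}-\Xi_\theta$, and write $v=[v_0;v_1]$ with $v_1\in\mathbb R^n$. Since $\|v\|_1\le2$,

$$v^\top G_0v\le2\zeta\|v\|_1+\zeta\|v\|_1^2\le4\zeta\|v\|_1.$$

On the other hand,

$$\|v\|_1\le\min_k|v^\top\bar z_k|+2\|v_1\|_1\le\frac{3\sqrt n}{\sigma_{\rm p}}\sqrt{v^\top G_0v}.$$

Hence $\|v\|_1\le36n\zeta/\sigma_{\rm p}^2\le\chi^2E/128$, where $E=\chi\phi/22$. Lemma 3 gives $\|f^{\hat\theta}-f^\theta\|\le\chi\phi$ on $\mathbb X\times[-1,1]$. By (3), the rest states, and then all responses, differ by at most $\phi$. ∎

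## Appendix G: Proof of Corollary 1

*Part 1.* Take $q=\lfloor\ell/8\rfloor$ and $m=\lfloor\ell/(16\chi r)\rfloor$. Both are at least $5$, and $mq\ge\ell^2/(512\chi r)$. We have

$$2q+4\chi mr\le\ell/2,\qquad13r+6\le19r<\ell/2,$$

$$3+2^{q+3}\le9\phi^{-1/8},\qquad34mqr\le\ell^2/\chi.$$

Thus (4) holds. Since $\chi\ge\phi$, Theorem 1 gives the lower bound.

If $\sigma_{\rm p}\le2^{-18}\phi\chi^4/n$, the upper bound follows from the better of Theorem 2 and Proposition 2. Otherwise, Proposition 2 alone gives $\ln T_r^*\le C\ln(n/\phi)$.

*Part 2.* Apply Theorem 1 with $q=1$ and $m=\lfloor(n-19)/(34r)\rfloor$. Here $4\chi mr<1$, so (4) holds.

*Part 3.* If $\sigma_{\rm p}\le2^{-18}\phi\chi^4/n$, use Theorem 2 with $\lceil\chi^{-1}\ln^2(1/(\phi\chi))\rceil$ rounds. Otherwise, use Proposition 2. ∎

## Appendix H: Proof of Theorem 3

Take a 3-CNF formula with $V$ variables and $M$ clauses. By repeating clauses, we may assume that $M\ge2$ is a power of two. Set

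$$\chi=\frac1{2(V+M)},\qquad\phi=\frac1{200M^3}.$$

*Construction.* Use the pairs $\Lambda_\pm$ of Appendix A with $q=1$ and $t_\pm=\pm\frac14$. Represent variable $j$ by $\mathsf S^{V-j}\Lambda_+$ and its negation by $\mathsf S^{V-j}\Lambda_-$. Represent a clause by the average of its three literals.

Place the clauses at the leaves of a complete binary tree, and label every leaf $0$. Label the internal vertices $1,\dots,M-1$, children before parents. If vertex $g$ has children with pairs $a,b$ and labels $g_a,g_b$, give it the pair

$$(\mathsf S^{g-1-g_a}a)\wedge(\mathsf S^{g-1-g_b}b).$$

Add a listener of one rail of the root. The two choices give systems $\theta_+$ and $\theta_-$ with $O(M(V+M))$ individuals. They have the same rest state, in which the root signal is zero.

*A nonzero root signal certifies satisfiability.* If it is nonzero at time $k+M-1$, then by (5) all clause signals are nonzero at time $k$. Setting variable $j$ true exactly when $h(k-V+j-1)>0$ then satisfies the formula.

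*A satisfying assignment separates the systems.* Express the assignment as $V$ opinions $\pm\frac14$. Each clause signal is then at least $\rho^V/96$. Activate the internal vertices in the order of their labels. Each time step costs a factor $\rho$, and each level of the tree costs a factor $8$. The root signal therefore reaches at least $\rho^{V+M-1}/(96M^3)$. Since $\rho^{V+M}\ge\frac12$,

$$\Delta(\theta_+,\theta_-)\ge\frac1{96M^3}>2\phi.$$

*Reduction.* Simulate the source on $\theta_+$ from rest, and accept if the root signal is ever nonzero. Exact simulation takes polynomial time. The parameters and opinions have polynomial bit length, and (2) never multiplies two state variables, so the bit length of a common denominator grows additively.

An unsatisfiable formula is never accepted. For a satisfiable formula, couple the runs on $\theta_+$ and $\theta_-$ with the same randomness. Both succeed with probability at least $1/3$. If the root signal stays zero, their observations and outputs coincide, so they cannot both succeed. The acceptance probability is thus at least $1/3$. Hence 3-SAT is in RP. ∎
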